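# Sharp lower bounds for approximation by Gaussian mixtures with free variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussians are needed to approximate a location-scale mixture within total variation $\epsilon$, when the components may have arbitrary means, variances and real weights. For univariate targets with means in $[-M,M]$ and variances in $[1,\kappa]$, we determine the worst-case number within universal constants, for all $M,\kappa$ and all $\epsilon$ below a universal threshold. For fixed $M>0$ and $\kappa>1$, it is asymptotic to $\log(1/\epsilon)/\gamma(\kappa)$, where $\gamma/\pi$ is an explicit ratio of elliptic integrals. For $M=0$ it is asymptotically half as large. This settles the lower bound problem posed by Ma, Wu and Yang. For location mixtures on a fixed interval and small $\epsilon$, free variances and negative weights together lower the worst-case number by at most four. We also find the order of growth in any fixed dimension, for means in a fixed ball and covariances in a fixed compact convex family.

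## 1 Introduction

Finite Gaussian mixtures are usually fitted with a separate variance for each component. Let $\phi_{\theta,s}$ be the density of $N(\theta,s)$. For a finite measure $H$ on $\mathbb R\times(0,\infty)$, write
$$f_H(x)=\int\phi_{\theta,s}(x)\,dH(\theta,s).$$
Ma, Wu and Yang [MWY24] found the order of the number of components needed to approximate $f_H$, for several classes of $H$, when all variances in both the target and the approximant equal one. Their lower bounds use the low rank of moment matrices, a structure that is lost when the variances are free. They left the location-scale lower bound open [MWY24, Section 5.4]. Since a free variance gives each component three parameters instead of two, one may also ask whether it improves their rates for location mixtures.

We compare two notions of approximation under the loss $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$. Let $\mathcal H$ be a family of probability measures on a parameter set $\Theta$. Let $\mathcal G_m$ consist of all real linear combinations of at most $m$ Gaussian densities, with no constraint on any parameter. Define
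$$\mathcal E^\star(m,\mathcal H)=\sup_{H\in\mathcal H}\inf_{H_m}\mathrm{TV}(f_H,f_{H_m}),\qquad 
\mathcal E^\circ(m,\mathcal H)=\sup_{H\in\mathcal H}\inf_{g\in\mathcal G_m}\mathrm{TV}(f_H,g),$$
where $H_m$ ranges over probability measures on $\Theta$ with at most $m$ atoms. Let $m^\star(\epsilon,\mathcal H)$ and $m^\circ(\epsilon,\mathcal H)$ be the least $m\ge1$ for which the respective error is at most $\epsilon$. Then $m^\circ\le m^\star$. We bound $m^\star$ from above and $m^\circ$ from below, so the results cover every intermediate model. Throughout, $L=\log(1/\epsilon)$.

### 1.1 Main results

Let $\mathcal H_{M,\kappa}$ be the set of all probability measures on $\Theta=[-M,M]\times[1,\kappa]$. Any compact rectangle of parameters takes this form after shifting and scaling. For $\kappa>1$, put
$$\gamma=\gamma(\kappa)=\frac{\pi K(1/\kappa)}{K(\sqrt{1-\kappa^{-2}})},\qquad K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}} .$$

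**Theorem 1.** Fix $M>0$ and $\kappa>1$. There are $c,C>0$, depending on $M$ and $\kappa$, such that for all $m\ge2$,
$$c\,m^{-7/2}e^{-\gamma m}\le\mathcal E^\circ(m,\mathcal H_{M,\kappa})\le\mathcal E^\star(m,\mathcal H_{M,\kappa})\le e^{-\gamma m+Cm/\log m},$$
$$c\,m^{-5/2}e^{-2\gamma m}\le\mathcal E^\circ(m,\mathcal H_{0,\kappa})\le\mathcal E^\star(m,\mathcal H_{0,\kappa})\le C\,m^{1/2}e^{-2\gamma m}.$$
Hence, as $\epsilon\to0$, both $m^\circ$ and $m^\star$ are asymptotic to $L/\gamma$ for $\mathcal H_{M,\kappa}$, and to $L/(2\gamma)$ for $\mathcal H_{0,\kappa}$.

Thus any fixed interval of means, however short, doubles the complexity of a scale mixture. Lengthening the interval has no further first-order effect. For example, $\kappa=\sqrt2$ gives the errors $e^{-(\pi+o(1))m}$ and $e^{-(2\pi+o(1))m}$.

The next result lets $M$ and $\kappa$ vary with $\epsilon$.

**Theorem 2.** There is a universal $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$, $M\ge0$ and $\kappa\ge1$,
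$$m^\circ(\epsilon,\mathcal H_{M,\kappa})\asymp m^\star(\epsilon,\mathcal H_{M,\kappa})\asymp1+\frac{L}{\log(1+\sqrt L/M)}+\frac{L}{\log(1+1/\log\kappa)},$$
with universal constants. The second term is read as zero if $M=0$, and the third if $\kappa=1$.

For $\kappa=1$ this is the rate of [MWY24, Theorem 1], which therefore cannot be improved by free variances or negative weights. On a fixed interval, the possible gain is only an additive constant.

**Theorem 3.** Fix $M>0$. For all sufficiently large $m$,
$$\mathcal E^\star(m+4,\mathcal H_{M,1})\le\mathcal E^\circ(m,\mathcal H_{M,1})\le\mathcal E^\star(m,\mathcal H_{M,1}).$$
Hence $m^\star(\epsilon,\mathcal H_{M,1})\le m^\circ(\epsilon,\mathcal H_{M,1})+4$ for all sufficiently small $\epsilon$.

We now outline the proofs. For the upper bound, we let the mean of each component perform a Brownian motion while its variance decreases at unit speed, until the boundary of $\Theta$ is reached. This leaves the mixture unchanged. Each of the two vertical sides of $\Theta$ then carries a scale mixture, and the bottom side carries a location mixture, which is cheaper to approximate.

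For the lower bound, we find a base function $f_0$ that no $g\in\mathcal G_m$ can cross too often, and we add a perturbation with more oscillations than that. The perturbed function must still have a nonnegative mixing measure. When $M>0$, the same Brownian motion shows that a base with at most $2m+2$ crossings can absorb the perturbation. When $M=0$, our base has $m$ components of its own and allows about $4m$ crossings. This accounts for the factor two. The hard targets depend on $m$.

**Remark 1.** Between probability densities, the squared Hellinger distance and the KL and $\chi^2$ divergences all dominate $\mathrm{TV}^2$. The order in Theorem 2 is therefore a lower bound under these losses too. Theorems 1 and 3 are claimed only for total variation.

### 1.2 Comparison with previous results

For a fixed rectangle, Ghosal and van der Vaart [GV01] showed that $O(L^2)$ components suffice in the uniform norm. This was reduced to $O(L)$ in [MWY24], also in total variation. That paper outlines an $\Omega(L)$ lower bound when the target and the approximant are both centered scale mixtures. Theorem 1 removes this restriction and identifies the constant.

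For location mixtures, the lower bound of [MWY24, Theorem 1] assumes unit-variance approximants and $M\le\epsilon^{-c}$. Theorem 2 needs neither assumption. Section 5.1 extends their sub-Weibull lower bound to free variances and closes the polynomial gap in their result under moment constraints.

### 1.3 Related work

A centered scale mixture is a Laplace transform in $x^2$. Elliptic integrals are familiar in the approximation of such functions by exponential sums [BH05, Koy23]. Up to the choice of norm, our upper bound for $M=0$ is due to Koyama [Koy23].

The bound $2m-2$ on the zeros of a sum of $m$ Gaussians, and its proof by the heat flow, come from Kalai, Moitra and Valiant [KMV10]. Lemma 1 is a small extension of it. Equioscillating perturbations are a classical tool in the theory of widths [Pin85].

Darrow [Dar26] recently obtained sharp root-exponential rates for the uniform approximation of piecewise analytic functions from $\mathcal G_m$. He also uses zero counts and test functions built from Blaschke factors. His rates are governed by the singularities of the target, whereas our targets are entire.

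The non-identifiability of location-scale mixtures goes back to Teicher [Tei60]. See [NN26] for the compactly supported case and a Brownian interpretation.

### 1.4 Organization

Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds on the errors. Section 5 treats unbounded support and multiple dimensions. Appendix A completes the proofs of the theorems.

### 1.5 Notations

Write $\phi_s=\phi_{0,s}$, $\phi=\phi_1$ and $\ell=\log\kappa$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless a subscript or the text says otherwise.

## 2 Preliminaries

### 2.1 Sign changes

Let $S(u)$ be the supremum of those $n$ for which there are $x_0<\dots<x_n$ with $u(x_{i-1})u(x_i)<0$ for $1\le i\le n$. Clearly $S$ is lower semicontinuous under pointwise convergence. Gaussian convolution diminishes variation [Kar68, Chapter 5]: for bounded measurable $u$,
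$$S(\phi_t*u)\le S(u).\tag{1}$$

**Lemma 1.** For $m\ge1$, $g\in\mathcal G_m$, $b\in\mathbb R$ and $t,M>0$,
$$S(g)\le2m-2,\qquad S\big(g-b\,\phi_t*\mathbf 1_{[-M,M]}\big)\le2m+2 .$$

*Proof.* We first show by induction that
$$u=\sum_{j=1}^k\big(\alpha_j\phi_{\theta_j,s_j}+\beta_j\phi'_{\theta_j,s_j}\big)\quad\text{satisfies}\quad S(u)\le2k-1 .$$
For $k=1$, $u$ is a Gaussian times an affine function. For $k>1$, semicontinuity lets us assume that $s_k<s_j$ for all $j<k$. Let $v$ be the sum of the first $k-1$ terms with $s_j$ replaced by $s_j-s_k$. Define $v_\delta$ by replacing $v$ with the constant $\alpha_k/(2\delta)+\beta_k/\delta^2$ on $[\theta_k-\delta,\theta_k)$, and with $\alpha_k/(2\delta)-\beta_k/\delta^2$ on $[\theta_k,\theta_k+\delta]$.

Inserting at most two adjacent entries into a sign sequence adds at most two sign changes. This is clear at an end of the sequence. In the interior, at most three neighboring pairs are new and the parity of the count is preserved. Hence $S(v_\delta)\le S(v)+2\le2k-1$. Since $\phi_{s_k}*v_\delta\to u$ pointwise as $\delta\to0$, (1) completes the induction.

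A nonzero smooth function $w$ vanishing at $\pm\infty$ has $S(w)\le S(w')-1$. The derivatives of the two functions in the lemma have the above form, with $k=m$ and $k=m+2$ respectively. ∎

### 2.2 Zolotarev's problem

Define
$$Z_n=\min_{z_1,\dots,z_n\in[1,\kappa]}\ \max_{s\in[1,\kappa]}\ \prod_{j=1}^n\frac{|s-z_j|}{s+z_j}.$$
Then $Z_n^2$ is the Zolotarev number of the intervals $[-\kappa,-1]$ and $[1,\kappa]$, and
$$e^{-\gamma n}\le Z_n\le2e^{-\gamma n}.\tag{2}$$
See [BT17, (3.1), Corollary 3.2 and Theorem 3.3]. Since $Z_1=\tanh(\ell/4)$, we have $e^{-\gamma}\le\ell/4$. The standard expansions of $K$ give $\gamma=\log(8/\ell)+o(1)$ as $\ell\to0$, and $\gamma\sim\pi^2/(2\ell)$ as $\ell\to\infty$. Therefore
$$\gamma\asymp\log(1+1/\ell).\tag{3}$$

### 2.3 Orthogonal polynomials

Gauss quadrature replaces a finite nonnegative measure on a compact interval by a nonnegative measure with at most $m$ atoms in that interval and the same moments of orders $0,\dots,2m-1$.

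Let $e_k$ be the orthonormal Hermite functions, with $e_0\propto e^{-x^2/2}$. They satisfy $|e_k|\le1$ (Cramér's inequality) and $\int x^2e_k^2=k+\frac12$. The latter and the Cauchy–Schwarz inequality give $\|e_k\|_1\lesssim(k+1)^{1/4}$. Their generating function yields
$$\phi(x-\theta)=(4\pi)^{-1/4}e^{-\theta^2/4}\sum_{k\ge0}a_k\Big(\frac{2\theta}M\Big)^ke_k(x),\qquad a_k=\frac{(M/\sqrt8)^k}{\sqrt{k!}}.\tag{4}$$
Since $k!/(k-r)!\ge(k!)^{r/k}\ge(k/e)^r$,
$$\frac{a_k}{a_{k-r}}\le\Big(\frac{eM^2}{8k}\Big)^{r/2},\qquad1\le r\le k.\tag{5}$$

## 3 Achievability via stopped Brownian motion

We treat the sides of $\Theta$ first and then reduce the general case to them.

### 3.1 Scale mixtures

**Proposition 1.** For $\kappa>1$ and $m\ge1$, $\ \mathcal E^\star(m,\mathcal H_{0,\kappa})\lesssim\sqrt m\,\ell\,e^{-(2m-1)\gamma}$.

*Proof.* Let $B(s)=\prod_j(s-z_j)/(s+z_j)$ attain $Z_{2m-1}$, and put $Q(s)=\prod_j(s+z_j)$. Given a law $\nu$ on $[1,\kappa]$, let $\nu_m/Q$ be the $m$-point Gauss quadrature of $\nu/Q$. Then $\mu=\nu-\nu_m$ annihilates $p/Q$ for every polynomial $p$ of degree at most $2m-1$. Taking $p=Q$ shows that $\nu_m$ is a probability measure. For nonreal $\zeta$,
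$$\int\frac{d\mu(s)}{\zeta-s}=\int\frac{(s-1)B(s)}{(\zeta-1)B(\zeta)}\,\frac{d\mu(s)}{\zeta-s},\tag{6}$$
because the difference of the integrands has the form $p/Q$.

Fix a measurable $\psi$ with $|\psi|\le1$. The function $F(\zeta)=\int\psi\,\phi_\zeta$ is holomorphic for $\operatorname{Re}\zeta>0$, and
$$|F(\zeta)|\le\|\phi_\zeta\|_1=(|\zeta|/\operatorname{Re}\zeta)^{1/2}.$$
Let $\Gamma$ be the boundary of the sector $\operatorname{Re}\zeta\ge|\zeta|/(2m)$, in which $|F|\le\sqrt{2m}$. Apply Cauchy's formula to $F(s)-F(1)$ and use that $\mu$ has mass zero. This gives
$$\int F\,d\mu=\frac1{2\pi i}\int_\Gamma F(\zeta)\int\frac{d\mu(s)}{\zeta-s}\,d\zeta .$$
For $\zeta\in\Gamma$ with $|\zeta|=r$ and for $z>0$, we have $|\zeta\pm z|^2=r^2+z^2\pm rz/m$. Consequently $|\zeta-z|\ge(r+z)/2$ and $|B(\zeta)|^2\ge(\frac{2m-1}{2m+1})^{2m-1}\ge e^{-2}$. By (6),
$$\Big|\int F\,d\mu\Big|\lesssim\sqrt m\,Z_{2m-1}\max_{1\le s\le\kappa}\int_0^\infty\frac{(s-1)\,dr}{(r+1)(r+s)}=\sqrt m\,Z_{2m-1}\,\ell .$$
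Take the supremum over $\psi$ and use (2). ∎

### 3.2 Location mixtures

The upper bound in [MWY24, Theorems 1 and 3] uses atoms in $[-M,M]$ and holds for all $M>0$ and $\epsilon\le1/2$:
$$m^\star(\epsilon,\mathcal H_{M,1})\lesssim1+\frac L{\log(1+\sqrt L/M)}.\tag{7}$$
For Theorem 3 we need a finer estimate.

**Proposition 2.** For $M>0$ and $m\ge1$, $\ \mathcal E^\star(m,\mathcal H_{M,1})\lesssim_Mm^{1/4}a_{2m}$.

*Proof.* Given a law $P$ on $[-M,M]$, choose $P'$ so that $e^{-\theta^2/4}P'$ is the $m$-point Gauss quadrature of $e^{-\theta^2/4}P$. Both weighted measures have mass at most one.

Let $k=2m+r$ with $r\ge0$, and let $J=\lfloor r/2\rfloor$. Consider the Chebyshev expansion $(2u)^k=\sum_{j=0}^k\binom kjT_{|k-2j|}(u)$. It shows that, on $[-1,1]$, the function $(2u)^k$ differs from a polynomial of degree less than $2m$ by at most
$$2\sum_{j\le J}\binom kj\le\frac{2(J+1)k^{r/2}}{J!}.$$
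By (4) and (5),
$$\|f_P-f_{P'}\|_1\lesssim a_{2m}\sum_{r\ge0}\Big(\frac{eM^2}8\Big)^{r/2}\frac{J+1}{J!}(2m+r+1)^{1/4}\lesssim_Mm^{1/4}a_{2m}.$$
The mass of $P'$ differs from one by at most $\|f_P-f_{P'}\|_1$, so normalizing $P'$ at most doubles the error. ∎

### 3.3 Location-scale mixtures

Let $M>0$ and $(\theta,s)\in\Theta$. Start a Brownian motion $W$ at $\theta$. Let $T$ be the minimum of $s-1$ and the first time that $|W|=M$. By the strong Markov property, the conditional law of $W_s$ given the path up to $T$ is $N(W_T,s-T)$. Hence
$$\phi_{\theta,s}=\mathbb E\,\phi_{W_T,\,s-T}.\tag{8}$$
When $(\theta,s)$ is distributed according to $H$, call the resulting distribution of $(W_T,s-T)$ the *sweep* of $H$. It has the same mixture density as $H$. It is carried by the two sides $\{\pm M\}\times[1,\kappa]$ and the bottom $[-M,M]\times\{1\}$. Approximating its conditional laws on these three segments separately proves the following.

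**Proposition 3.** For $m_1,m_2\ge1$,
$$\mathcal E^\star(2m_1+m_2,\mathcal H_{M,\kappa})\le\max\{\mathcal E^\star(m_1,\mathcal H_{0,\kappa}),\ \mathcal E^\star(m_2,\mathcal H_{M,1})\}.$$

**Remark 2.** Start from $(0,\kappa)$ and stop also at an independent exponential time. The resulting $H$ has a positive density throughout the interior of $\Theta$, yet $f_H=\phi_\kappa$ is a single Gaussian. So, in contrast with [MWY24, Section 4.1], a local lower bound on the mixing density does not by itself make approximation hard.

## 4 Converse via sign changes

### 4.1 General framework

Say that $\eta\in L_1$ *has $N$ lobes of mass $\lambda$* if there are measurable sets $A_1,\dots,A_N$, each lying to the left of the next, such that the integrals $\int_{A_i}\eta$ alternate in sign and have modulus at least $\lambda>0$.

**Lemma 2.** Let $H$ be a nonnegative measure on $\Theta$ of mass at most two, and let $f_H=f_0+\eta$. Suppose that $\eta$ has $N$ lobes of mass $\lambda$, and that $S(g-f_0)\le n$ for all $g\in\mathcal G_m$. Then
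$$\mathcal E^\circ(m,\mathcal H_{M,\kappa})\ge\lambda(N-1-n)/8 .$$

*Proof.* We may assume $N-1>n$. Fix $g\in\mathcal G_m$, and let $b$ be the number of indices $i$ with $\int_{A_i}|f_H-g|\ge\lambda$. For every other $i$, the integrals of $g-f_0$ and $\eta$ over $A_i$ have the same sign. So $g-f_0$ takes that sign somewhere in $A_i$.

Deleting an entry of a sign sequence removes at most two sign changes. Thus $n\ge N-1-2b$, which gives $\|f_H-g\|_1\ge\lambda(N-1-n)/2$. In particular $H\ne0$. Normalize $H$, noting that $\mathcal G_m$ is closed under scalar multiplication. ∎

The next lemma supplies perturbations all of whose lobes are substantial.

**Lemma 3.** Let $a\ge-\infty$ and $N\ge2$. Let $V$ be an $N$-dimensional space of integrable real-analytic functions on $(a,\infty)$, each with at most $N-1$ sign changes. Then some nonzero $\eta\in V$ has $N$ lobes of mass $\|\eta\|_{L_1(a,\infty)}/(2N)$.

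*Proof.* For $\eta\in V$, put $G(x)=\int_x^\infty\eta$. This function is continuous on the compact interval $[a,\infty]$. If $\eta\neq0$, then $\eta$ changes sign between any two zeros of $G$. As $G(\infty)=0$, there are at most $N-1$ zeros of $G$ in $[a,\infty)$.

Since $V$ is finite-dimensional, there is a finite $b>a$ such that every $|G|$ attains its maximum in $[a,b]$. The functions with $G(b+1)=0$ form a Haar space of dimension $N-1$ on $[a,b]$. Take any $G$ outside this space and subtract its best uniform approximation on $[a,b]$ from the space. By Chebyshev's alternation theorem, after scaling we obtain a function $G$ with $|G|\le1$ that takes the values $\pm1$ alternately at points $x_1<\dots<x_N$.

The intervals $(x_1,x_2),\dots,(x_N,\infty)$ are lobes of mass one for the corresponding $\eta$. Finally, $G$ has at most $N$ monotone pieces, so $\|\eta\|_{L_1(a,\infty)}\le2N$. ∎

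### 4.2 Scale and location-scale mixtures

**Lemma 4.** For $n\ge1$ and $\kappa>1$, there are $s_0,\dots,s_n\in[1,\kappa]$ and real $c_j$ with $\sum_j|c_j|=1$ such that $\eta=\sum_jc_j\phi_{s_j}$ has $2n+1$ lobes of mass $c\,n^{-5/2}e^{-\gamma n}$.

*Proof.* Choose the $s_j$ to maximize $\prod_{k<j}|s_k-s_j|/(s_k+s_j)$, and put $p_j=1/s_j$. Maximality in the $j$th variable and (2) give
$$\prod_{k\ne j}\frac{|p_j-p_k|}{p_j+p_k}=\prod_{k\ne j}\frac{|s_j-s_k|}{s_j+s_k}\ge Z_n\ge e^{-\gamma n}.$$

Fix $j$. We construct a bounded test function that isolates the $j$th coefficient of an arbitrary combination $\eta=\sum_kc_k\phi_{s_k}$. Set
$$R(p)=\frac1{(p+p_j)^2}\prod_{k\ne j}\frac{p-p_k}{p+p_k},\qquad w(t)=\frac1{2\pi}\int_{\mathbb R}R(iy)e^{iyt}\,dy .$$
By Laplace inversion, $\int_0^\infty w(t)e^{-pt}dt=R(p)$ for $p>0$. On the imaginary axis, each factor in the product has modulus one, and the modulus of its derivative has integral $2\pi$. A direct estimate and an integration by parts give
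$$|w(t)|\le\frac1{2p_j},\qquad|t\,w(t)|\le\frac{4+2\pi n}{2\pi p_j^2}\le\frac{n+1}{p_j^2}.$$
Thus $\psi(x)=x\,w(x^2/2)$ satisfies $|\psi|\le\sqrt{n+1}\,p_j^{-3/2}$. Moreover,
$$\int_0^\infty\psi\,\phi_{s_k}=\sqrt{p_k/(2\pi)}\;R(p_k),$$
which vanishes for $k\ne j$. Since $|R(p_j)|\ge e^{-\gamma n}/(4p_j^2)$, we obtain
$$|c_j|\le4\sqrt{2\pi(n+1)}\;e^{\gamma n}\,\|\eta\|_{L_1(0,\infty)}.$$
Summing over $j$ gives $\|\eta\|_{L_1(0,\infty)}\gtrsim n^{-3/2}e^{-\gamma n}\sum_j|c_j|$.

A nonzero real exponential sum with $n+1$ terms has at most $n$ real zeros. Applied in the variable $x^2$, this shows that Lemma 3 applies on $(0,\infty)$ with $N=n+1$. The resulting $\eta$ is even, so it has $2n+1$ lobes on the line. ∎

**Proposition 4.** For $\kappa>1$ and $m\ge1$, $\ \mathcal E^\circ(m,\mathcal H_{0,\kappa})\gtrsim m^{-5/2}e^{-2\gamma m}$.

*Proof.* Apply Lemma 4 with $n=2m$. Changing the sign of $\eta$ if necessary, assume that at most $m$ coefficients are negative. Put
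$$f_H=\sum_{c_j>0}c_j\phi_{s_j},\qquad f_0=\sum_{c_j<0}|c_j|\phi_{s_j}.$$
Lemma 1 gives $S(g-f_0)\le4m-2$ for $g\in\mathcal G_m$, while $\eta$ has $4m+1$ lobes. Apply Lemma 2. ∎

For $M>0$ we use the base functions
$$U_t=\frac1{2M}\,\phi_t*\mathbf 1_{[-M,M]}.$$
The following Harnack-type inequality shows that $U_\kappa$ can absorb negative weights at all smaller variances above one.

**Lemma 5.** For $M>0$ and $\kappa>1$, there is $c_1=c_1(M,\kappa)>0$ such that, for every $s\in(1,\kappa]$, the function $U_\kappa-c_1(s-1)\phi_s$ equals $f_H$ for a nonnegative measure $H$ on $\Theta$.

*Proof.* Put $\chi(\theta)=\cos(\pi\theta/(2M))$ on $[-M,M]$, and $b=\pi^2/(8M^2)$. Let $\nu_s$ be the sweep of the point mass at $(0,s)$. Let $\nu^*$ be the sweep of the measure $\chi(\theta)\,d\theta$ placed at variance $\kappa$. We compare their densities.

Under Brownian motion killed at $\pm M$, the density $\chi$ evolves to $e^{-bt}\chi$, which has mass $4Me^{-bt}/\pi$. Hence $\nu^*$ has density $e^{-b(\kappa-1)}\chi$ on the bottom. By symmetry, it has density $2Mbe^{-bt}/\pi$ at each of the points $(\pm M,\kappa-t)$.

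On either side, the density of $\nu_s$ is bounded by the one-sided first passage density $M(2\pi t^3)^{-1/2}e^{-M^2/(2t)}$, which is at most $M^{-2}$. On the bottom, it is the killed heat kernel at time $t=s-1$:
$$\frac1M\sum_{j\ge1\text{ odd}}e^{-bj^2t}\cos\frac{j\pi\theta}{2M}\le\frac{\chi(\theta)}M\sum_{j\ge1}je^{-bj^2t}\le\frac{\chi(\theta)}{Mbt}.$$
Here we used $|\cos jx|\le j\cos x$ for odd $j$ and $|x|\le\pi/2$, and $je^{-bj^2t}\le\int_{j-1}^j2xe^{-bx^2t}dx$.

It follows that $\nu^*/(2M)\ge c_1(s-1)\nu_s$ for a suitable $c_1(M,\kappa)$. By (8), $f_{\nu_s}=\phi_s$. Since $\chi\le1$, the function $U_\kappa-f_{\nu^*}/(2M)$ also has a nonnegative mixing measure on $\Theta$. Adding the two nonnegative measures proves the lemma. ∎

**Proposition 5.** For $M>0$, $\kappa>1$ and $m\ge1$, $\ \mathcal E^\circ(m,\mathcal H_{M,\kappa})\gtrsim_{M,\kappa}m^{-7/2}e^{-\gamma m}$.

*Proof.* Let $n=m+2$ and $\delta=(\kappa-1)/(2n)$. After rescaling, apply Lemma 4 to the interval $[1+\delta,\kappa]$. Since $\gamma$ is smooth on $(1,\infty)$,
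$$\gamma\big(\kappa/(1+\delta)\big)=\gamma(\kappa)+O_\kappa(1/n).$$
So $c_1\delta\eta$ has $2m+5$ lobes of mass $\gtrsim_{M,\kappa}m^{-7/2}e^{-\gamma m}$. As $s_j-1\ge\delta$, Lemma 5 shows that
$$U_\kappa+c_1\delta\eta=\sum_j|c_j|\big(U_\kappa+\operatorname{sgn}(c_j)\,c_1\delta\,\phi_{s_j}\big)$$
has a nonnegative mixing measure on $\Theta$. Its mass is at most two, because integrating in Lemma 5 gives $c_1\delta\le1$. Lemma 1 gives $S(g-U_\kappa)\le2m+2$, and Lemma 2 finishes the proof. ∎

### 4.3 Location mixtures

**Proposition 6.** If $0<M^2\le m$, then $\mathcal E^\circ(m,\mathcal H_{M,1})\gtrsim e^{-M^2}m^{-2}a_{2m+3}$.

*Proof.* Let $n=2m+3$. For a polynomial $p$ of degree at most $n$, put
$$h(\theta)=e^{\theta^2/4}p(\theta/M)\mathbf 1_{[-M,M]}(\theta),\qquad\eta=\frac{\phi*h}{2M}.$$
Testing $\eta$ against $e_k$ and using (4) gives
$$\Big|\int_{-1}^1p(u)(2u)^k\,du\Big|\lesssim\frac{\|\eta\|_1}{a_k}.$$
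In the Legendre polynomial $P_k$, the coefficient of $(2u)^{k-2j}$ has modulus $4^{j-k}\binom kj\binom{2k-2j}k\le k^j/j!$. By (5),
$$\Big|\int_{-1}^1pP_k\Big|\lesssim\frac{e^{eM^2/8}\|\eta\|_1}{a_k}.$$
Since $M^2\le n$, (5) also gives $\sum_{k\le n}a_n/a_k\le\sum_{r\ge0}(e/8)^{r/2}<3$. Expanding $p$ in Legendre polynomials and using $|P_k|\le1$ on $[-1,1]$, we find
$$\|h\|_\infty\lesssim n\,e^{M^2}\|\eta\|_1/a_n .$$

In particular, the functions $\eta$ form a space of dimension $n+1$. By (1), each has at most $n$ sign changes. Lemma 3 yields $h$ with $\|h\|_\infty=1$ for which $\eta$ has $2m+4$ lobes of mass $\gtrsim e^{-M^2}n^{-2}a_n$. The function $U_1+\eta$ has the nonnegative mixing density $(1+h)/(2M)$ on $[-M,M]$, of mass at most two. Apply Lemmas 1 and 2. ∎

### 4.4 Wide parameter ranges

When $M$ or $\ell$ is large, periodic perturbations give bounds with no polynomial loss in $m$.

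**Lemma 6.** Let $q$ be a probability density, let $h>0$, and let $\Lambda=|\int q(y)e^{i\pi y/h}dy|>0$. Suppose that $\int_{|y|>D}q\le\Lambda/2$. Then $\eta=\sum_{j=0}^n(-1)^jq(\cdot-jh)$ has at least $n-2D/h$ lobes of mass $\Lambda/2$.

*Proof.* Choose $y_0$ so that $v(y)=\sin(\pi(y-y_0)/h)$ satisfies $\int qv=\Lambda$. On $I_k=(y_0+kh,\,y_0+(k+1)h)$, the function $v$ has sign $(-1)^k$. Since $v(y+h)=-v(y)$,
$$\int_{I_k}\eta v=\int_{y_0+(k-n)h}^{y_0+(k+1)h}qv .$$
This is at least $\Lambda/2$ whenever the range of integration contains $[-D,D]$. That holds for at least $n-2D/h$ consecutive integers $k$. For these, take $A_k=\{y\in I_k:(-1)^k\eta(y)>0\}$. ∎

**Proposition 7.** With $c_0=10^{-4}$,
$$\mathcal E^\circ(m,\mathcal H_{M,1})\gtrsim e^{-32\pi^2m^2/M^2}\quad\text{if }1\le m\le c_0M^2,\tag{9}$$
$$\mathcal E^\circ(m,\mathcal H_{0,\kappa})\gtrsim e^{-8\pi^2m/\ell}\quad\text{if }1\le m\le c_0\ell^2.\tag{10}$$

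*Proof.* For (9), split $[-M,M]$ into $16m$ cells of length $h=M/(8m)$. Let $H$ be uniform on the union of alternate cells. Up to translation, $16m(f_H-U_1)$ is the sum in Lemma 6, with $n=16m-1$ and $q$ the density of $N(0,1)*\mathrm{Unif}[-h/2,h/2]$.

Here $\Lambda=\frac2\pi e^{-\pi^2/(2h^2)}$, and the Gaussian tail bound allows $D=h/2+\pi/h+2$. The assumption on $m$ gives $n-2D/h\ge12m$. Thus $f_H-U_1$ has $12m$ lobes of mass $\Lambda/(32m)$, whereas $S(g-U_1)\le2m+2$. Lemma 2 proves (9).

For (10), put $n=16m$ and $h=\ell/n$. Let $f_H$ and $f_0$ be the sums of $\phi_{e^{jh}}/(8m+1)$ over the even and the odd $j\in\{0,\dots,n\}$ respectively. The map $x\mapsto\log x^2$ sends $N(0,e^{jh})$ to the law with density $q(\cdot-jh)$, where $q$ is the density of $\log X^2$ for $X\sim N(0,1)$. We have
$$\Lambda=\frac{|\Gamma(\frac12+i\pi/h)|}{\sqrt\pi}=\cosh(\pi^2/h)^{-1/2}\ge e^{-\pi^2/(2h)},\qquad\int_{|y|>D}q\le2e^{-D/2}.$$
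So we may take $D=\pi^2/h+3$, and again $n-2D/h\ge12m$. By evenness, $f_H-f_0$ has $24m-1$ lobes of mass $\Lambda/(4(8m+1))$. Since $f_0\in\mathcal G_{8m}$, Lemma 1 gives $S(g-f_0)\le18m-2$. Lemma 2 proves (10). ∎

## 5 Applications and extensions

### 5.1 Mixing distributions under tail and moment constraints

Take $\Theta=\mathbb R\times\{1\}$. For $\alpha,\beta>0$, consider the classes
$$\mathcal P_\alpha(\beta)=\{P:\mathbb E_P\,e^{|\theta/\beta|^\alpha}\le2\},\qquad\mathcal M_\alpha(\beta)=\{P:\mathbb E_P|\theta|^\alpha\le\beta^\alpha\}.$$
For the second class, [MWY24, Section 5.3] places the error between $(\beta/m)^\alpha/(m\log(m/\beta))$ and $(\beta/m)^\alpha\log^{\alpha/2}(m/\beta)$, up to constants. Part (b) below gives its exact order.

**Corollary 1.** Fix $\alpha>0$.

(a) For $\beta>0$ and $\epsilon\le\epsilon_0^2$,
$$m^\circ(\epsilon,\mathcal P_\alpha(\beta))\asymp_\alpha m^\star(\epsilon,\mathcal P_\alpha(\beta))\asymp_\alpha1+\frac L{\log(1+\beta^{-1}L^{1/2-1/\alpha})}.$$

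(b) For $m\ge\beta\ge1$,
$$\mathcal E^\circ(m,\mathcal M_\alpha(\beta))\asymp_\alpha\mathcal E^\star(m,\mathcal M_\alpha(\beta))\asymp_\alpha(\beta/m)^\alpha .$$

*Proof.* Suppose a class $\mathcal P$ contains $(1-p)\delta_0+pP$ for every law $P$ on $[-M,M]$. If $g\in\mathcal G_m$, then $(g-(1-p)\phi)/p\in\mathcal G_{m+1}$. Hence
$$\mathcal E^\circ(m,\mathcal P)\ge p\,\mathcal E^\circ(m+1,\mathcal H_{M,1}).$$
For the lower bound in (a), take $p=\sqrt\epsilon$ and $M=\beta(L/2)^{1/\alpha}$, and apply Theorem 2. For the lower bound in (b), take $M=200m$ and $p=(\beta/M)^\alpha$, and apply (9).

For the upper bound in (a), truncate at $\beta\log^{1/\alpha}(4/\epsilon)$. This discards mass at most $\epsilon/2$. Then apply (7).

For the upper bound in (b), let $A_0=\{|\theta|\le\beta\}$ and $A_j=\{2^{j-1}\beta<|\theta|\le2^j\beta\}$, so that $P(A_j)\lesssim_\alpha2^{-\alpha j}$. For $j\le J$, approximate the conditional mixture on $A_j$ within $2^{-(\alpha+1)(J-j)-1}$. By (7), this takes $O_\alpha(2^j\beta(J-j+1))$ atoms. Move the remaining mass to zero. In total we use $O_\alpha(2^J\beta)$ atoms and incur error $O_\alpha(2^{-\alpha J})$. Choose $2^J\asymp_\alpha m/\beta$. If $m/\beta$ is too small to allow this, the upper bound is trivial. ∎

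### 5.2 Multiple dimensions

The definitions extend to $\mathbb R^d$, with arbitrary positive definite covariances allowed in $\mathcal G_m$. Let $\mathcal S$ be a compact set of positive definite matrices with nonempty interior relative to its affine hull. Every nonempty compact convex family qualifies. Put
$$\mathcal A=\operatorname{span}(\mathcal S-\mathcal S),\qquad r=\max_{\omega\in\mathbb R^d}\dim\{A\omega:A\in\mathcal A\}.$$

**Theorem 4.** Fix $d\ge1$, $M>0$ and $\mathcal S$ as above. Let $\mathcal H$ consist of all probability measures on $\{\|\theta\|\le M\}\times\mathcal S$. As $\epsilon\to0$,
$$m^\circ(\epsilon,\mathcal H)\asymp m^\star(\epsilon,\mathcal H)\asymp\frac{L^d}{(\log L)^{d-r}},$$
with constants depending on $d$, $M$ and $\mathcal S$.

A single covariance has $r=0$. So the rate $(L/\log L)^d$ of [MWY24] persists when the approximant has free covariances. Spherical covariances have $r=1$ and give the rate $L^d/(\log L)^{d-1}$. Diagonal covariances already have $r=d$, and give the same order $L^d$ as full covariances.

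The proof, in Appendix A.2, uses Warren's sign-pattern method [War68] and does not give the leading constant. That constant for $d\ge2$ remains open, as does the second-order term in Theorem 1.

## A Proofs of the approximation rates

### A.1 Proofs of the main theorems

*Proof of Theorem 1.* The lower bounds are Propositions 4 and 5. The upper bound for $\mathcal H_{0,\kappa}$ is Proposition 1.

For $M>0$ and large $m$, put $m_2=\lceil2\gamma m/\log m\rceil$ and $m_1=\lfloor(m-m_2)/2\rfloor$. Since $\log a_{2k}=-k\log k+O_M(k)$, Proposition 2 gives $\mathcal E^\star(m_2,\mathcal H_{M,1})\le e^{-\gamma m}$. Proposition 1 gives $\mathcal E^\star(m_1,\mathcal H_{0,\kappa})\le e^{-\gamma m+O_\kappa(m/\log m)}$. Combine these by Proposition 3, and enlarge $C$ to cover small $m$. ∎

*Proof of Theorem 2.* We begin with the upper bound. For $0<\ell\le1$, Proposition 1 and $e^{-\gamma}\le\ell/4$ give
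$$m^\star(\epsilon,\mathcal H_{0,\kappa})\lesssim1+L/\log(4/\ell).$$
For $\ell>1$, split $[1,\kappa]$ into $\lceil\ell\rceil$ intervals whose endpoints have ratio at most $e$. Approximating each conditional mixture separately takes $O(\ell L)$ atoms in total. Now apply (7) and Proposition 3.

For the lower bound, let $m=m^\circ(\epsilon,\mathcal H_{M,\kappa})\ge1$. We bound each nonzero term separately, using the subclasses $\mathcal H_{0,\kappa}$ and $\mathcal H_{M,1}$. Choose $\epsilon_0$ small enough to absorb the constants in (9) and (10).

If $m\le c_0\ell^2$, then $\ell\ge1$, and (10) gives $L\lesssim m/\ell\asymp m\log(1+1/\ell)$. Otherwise, Proposition 4 gives $L\le2\gamma m+C\log(2m)$, and we have $\log(2m)\lesssim\sqrt m\lesssim m\log(1+1/\ell)$. By (3), both cases yield
$$m\gtrsim L/\log(1+1/\ell).$$

If $m\le c_0M^2$, then (9) gives $L\lesssim m^2/M^2$. Otherwise, apply Proposition 6 with $M'=\sqrt{c_0}\,M$ in place of $M$. As $a_n\ge(M'^2/(8n))^{n/2}$, this gives $L\lesssim m\log(2m/M'^2)$. In both cases,
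$$L\lesssim m\log(1+m/M^2).$$
If $M\ge\sqrt L$, it follows that $m\gtrsim M\sqrt L$. If $M<\sqrt L$, then either $m\ge L$ or $\log(1+m/M^2)\le2\log(1+\sqrt L/M)$. Each case yields $m\gtrsim L/\log(1+\sqrt L/M)$. ∎

*Proof of Theorem 3.* By Proposition 2, (5) and Proposition 6, for $m\ge M^2$,
$$\mathcal E^\star(m+4,\mathcal H_{M,1})\lesssim_Mm^{1/4}a_{2m+8}\lesssim_Mm^{-9/4}a_{2m+3}\lesssim_Mm^{-1/4}\,\mathcal E^\circ(m,\mathcal H_{M,1}).$$
This proves the first claim. The second follows because $m^\circ\to\infty$ as $\epsilon\to0$. ∎

### A.2 Proof of Theorem 4

In this subsection, constants may depend on $d$, $M$ and $\mathcal S$. Write $\hat f(\omega)=\int e^{i\omega^\top x}f(x)\,dx$.

**Upper bound.** Choose a basis $A_1,\dots,A_q$ of $\mathcal A$. Scale it so that $\Sigma(t)=\Sigma_0+\sum_jt_jA_j$ has uniformly positive definite real part for all $\Sigma_0\in\mathcal S$ and complex $|t_j|\le3$. Finitely many sets $\{\Sigma(t):t\in[-1,1]^q\}$ cover $\mathcal S$. By conditioning, it suffices to treat a measure $H$ whose covariances lie in one of them.

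The map $(\theta,t)\mapsto\phi_{\theta,\Sigma(t)}\in L_1$ is holomorphic for $\theta\in\mathbb C^d$ and $|t_j|<3$. Its norm is at most $Ce^{C\|\theta\|^2}$. Let $u_{\alpha\beta}$ be its Taylor coefficient at $\theta^\alpha t^\beta$. Cauchy's estimate, with radius $\sqrt{|\alpha|+1}$ in $\theta$ and radius $e$ in $t$, gives
$$\|u_{\alpha\beta}\|_1\le C^{|\alpha|+1}(|\alpha|+1)^{-|\alpha|/2}e^{-|\beta|}.$$
Truncate the series to $|\alpha|\le k=\lceil4L/\log L\rceil$ and $|\beta|\le n=\lceil4L\rceil$. For small $\epsilon$, the $L_1$ error is at most $\epsilon$ on the support of $H$.

Let $D$ be the dimension of the span of the retained coefficients. By Carathéodory's theorem, a probability measure with at most $D+1$ atoms in the support of $H$ reproduces the integral of the truncated series. Its total variation error is at most $\epsilon$.

It remains to show that $D\lesssim n^rk^{d-r}$. Put $Q_j(\omega)=\omega^\top A_j\omega$. Taking Fourier transforms,
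$$D=\dim\operatorname{span}\{\omega^\alpha Q(\omega)^\beta:|\alpha|\le k,\ |\beta|\le n\}.$$
Let $I$ be the ideal of polynomials $F(\omega,y)$ with $F(\omega,Q(\omega))\equiv0$. It is homogeneous when each $\omega_j$ has weight one and each $y_j$ has weight two. Fix a monomial order that compares the degree in $\omega$ first. Call a monomial *standard* if it is not the leading monomial of an element of $I$. By division, every monomial is congruent modulo $I$ to a combination of standard monomials of the same weight and no larger degree in $\omega$. So $D$ is at most the number of standard monomials with $\omega$-exponents at most $k$ and $y$-exponents at most $2n$.

For each set of variables that is algebraically dependent modulo $I$, fix a nonzero relation among them. Let $C_0$ bound the degrees of these finitely many relations. In a standard monomial, the variables with exponent at least $C_0$ are algebraically independent modulo $I$, since otherwise the leading monomial of a relation would divide it. There are thus at most $d$ such variables. By the Jacobian criterion, at most $r$ of them are among the $y_j$. As $k\le n$, we conclude that $D\lesssim n^rk^{d-r}$.

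**Lower bound.** We first construct many well-separated targets. Let $\Sigma_0$ be a relative interior point of $\mathcal S$. Choose $\omega_0$, matrices $A_1,\dots,A_r\in\mathcal A$ and vectors $v_{r+1},\dots,v_d$ so that
$$A_1\omega_0,\dots,A_r\omega_0,v_{r+1},\dots,v_d$$
is a basis of $\mathbb R^d$. Scale the matrices and vectors so that $\Sigma_0+\sum_{l\le r}t_lA_l\in\mathcal S$ and $\|\sum_{l>r}t_lv_l\|\le M$ for all $t\in[0,1]^d$.

Put $y_l(\omega)=\omega^\top A_l\omega/2$ for $l\le r$, and $y_l(\omega)=v_l^\top\omega$ for $l>r$. By the inverse function theorem, the image under $y$ of the unit ball around $\omega_0$ contains a nondegenerate box.

For large $n$, let $k=\lceil n/\log n\rceil$. Consider the $D=n^rk^{d-r}$ atoms
$$\theta_{\mathbf j}=\sum_{l>r}\frac{j_l}kv_l,\qquad\Sigma_{\mathbf j}=\Sigma_0+\sum_{l\le r}\frac{j_l}nA_l,$$
where $0\le j_l<n$ for $l\le r$, and $0\le j_l<k$ for $l>r$. For $f_{\mathbf c}=\sum_{\mathbf j}c_{\mathbf j}\phi_{\theta_{\mathbf j},\Sigma_{\mathbf j}}$,
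$$\hat f_{\mathbf c}(\sqrt n\,\omega)=e^{-n\omega^\top\Sigma_0\omega/2}\sum_{\mathbf j}c_{\mathbf j}z^{\mathbf j},\qquad z_l=\begin{cases}e^{-y_l(\omega)},&l\le r,\\ e^{i\sqrt n\,y_l(\omega)/k},&l>r.\end{cases}$$

We recover $\mathbf c$ by interpolation. Suppose that $N$ complex nodes satisfy $|\zeta_a|\le C$ and $|\zeta_a-\zeta_b|\ge\delta|a-b|/N$, with $\delta\le1$. Then the moduli of all coefficients of all their Lagrange polynomials sum to at most
$$\sum_{a=0}^{N-1}\frac{((1+C)N/\delta)^{N-1}}{a!\,(N-1-a)!}\le(C'/\delta)^N .$$
Apply this in each coordinate, with $y_l$ equally spaced along a side of the box. For $l\le r$ we have $N=n$ and $\delta\asymp1$. For $l>r$ we have $N=k$ and $\delta\asymp\sqrt n/k$. Each coordinate contributes a factor $e^{O(n)}$, so
$$\sup_{\|\omega\|\le C\sqrt n}|\hat f_{\mathbf c}(\omega)|\ge e^{-C_1n}\|\mathbf c\|_1 .\tag{11}$$

Take $n=\lfloor L/(3C_1)\rfloor$. Let $\mathbf c$ range over the probability vectors whose entries are multiples of $1/\lfloor\epsilon^{-1/3}\rfloor$. For small $\epsilon$, there are at least $(\lfloor\epsilon^{-1/3}\rfloor/D)^{D-1}\ge\epsilon^{-D/4}$ of them. The transforms $\hat f_{\mathbf c}$ are uniformly Lipschitz. By (11), any two of them therefore differ by at least $\epsilon^{2/3}/2$ at some point of the grid
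$$\Omega=\{\omega\in\epsilon\mathbb Z^d:\|\omega\|\le1/\epsilon\}.$$

We now count approximants. Let $g=\sum_{j\le m}w_j\phi_{\theta_j,\Sigma_j}$ and $\omega\in\Omega$. The real and imaginary parts of $\hat g(\omega)$ are polynomials of degree $O(\epsilon^{-4})$ in the $O(m)$ real variables
$$w_j,\qquad\cos(\epsilon\theta_{j,a}),\qquad\sin(\epsilon\theta_{j,a}),\qquad e^{\pm\epsilon^2\Sigma_{j,ab}/2}.$$
By Warren's bound [War68], in the form given in [GJ95], $T$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(8e\Delta T)^v$ sign patterns in $\{-,0,+\}^T$. Apply this to $\operatorname{Re}\hat g(\omega)-b\epsilon$ and $\operatorname{Im}\hat g(\omega)-b\epsilon$, for $\omega\in\Omega$ and integers $|b|\le3/\epsilon$. There are at most $\epsilon^{-Cm}$ patterns.

Suppose $\mathcal E^\circ(m,\mathcal H)\le\epsilon$. Each target has an approximant $g\in\mathcal G_m$ with $\|\hat g-\hat f_{\mathbf c}\|_\infty\le4\epsilon$. If two approximants shared a pattern, the transforms of their targets would differ by $O(\epsilon)$ throughout $\Omega$, contradicting the separation. Hence $\epsilon^{-Cm}\ge\epsilon^{-D/4}$, and
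$$m\gtrsim D\asymp L^d/(\log L)^{d-r}.\qquad∎$$
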